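# THE ACCURACY OF THE SET COVERING BOUND FOR TRAFFIC ASSIGNMENT IN A SS/TDMA FRAME: A POLYLOGARITHMIC ADDITIVE GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the decomposition of an $n\times n$ traffic matrix $T$ into switching modes of minimum total duration when no entry may be split. Minoux proposed a lower bound for this problem, computed by column generation, and found it exact on all his examples. Let $|T|$ be the largest entry. We prove that this bound is always within $O(\log^2n)\,|T|$ of the optimum, and that a schedule of this quality can be found in randomized polynomial time. We also construct matrices with a gap of at least $(\log n)^{1/2-o(1)}|T|$. Finally, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm guarantees an error bounded by a constant multiple of $|T|$.*

Keywords: Combinatorial optimization; column generation; integrality gap; max edge-coloring; discrepancy.

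**Résumé.** — *Nous étudions la décomposition sans fractionnement d'une matrice de trafic $T$ d'ordre $n$, de plus grand terme $|T|$. L'écart entre l'optimum et la borne de Minoux est toujours $O(\log^2n)\,|T|$, et il peut atteindre $(\log n)^{1/2-o(1)}|T|$. Garantir une erreur bornée par un multiple constant de $|T|$ est NP-difficile.*

Mots clés : optimisation combinatoire; génération de colonnes; saut d'intégrité; coloration d'arêtes; discrépance.

## 1. INTRODUCTION

In a satellite-switched time division multiple access (SS/TDMA) system, the on-board switch runs through a sequence of *modes*, each of which connects transmitting and receiving stations in pairs. When traffic blocks cannot be split, a mode lasts as long as its longest block. The problem is to *group the blocks into modes of least total duration*. It is also known as *max edge-coloring* of a bipartite graph.

Minoux (1986) treated this problem as a set covering problem and solved the continuous relaxation by column generation. The resulting bound equalled the integer optimum in every one of his experiments, although he noted that a gap could not be excluded. Ribeiro, Minoux and Penna (1989) built an exact method on this approach. This raises the question of how far from the optimum the bound can be.

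Later worst-case studies have concentrated on approximation ratios. The greedy heuristic has ratio at most 2 (Kesselman and Kogan 2007), and Lucarelli and Milis (2011) obtained 1.74. No ratio below $7/6$ is possible unless $\mathrm P=\mathrm{NP}$ (de Werra *et al.* 2009). The last result concerns schedules with very few modes, so the error it forces is only of the order of one largest block $|T|$.

The closest work on long schedules comes from coflow scheduling. Rohwedder and Schnaars (2025) divide a fractional schedule into periods and round it with two additional modes per period. Cherniavskii *et al.* (2026) reduce this to one. Applied to our problem with periods of length $\sqrt n$, either method gives an error $O(\sqrt n)\,|T|$. We know of no better additive bound in the literature, nor of examples in which the gap is an unbounded multiple of $|T|$.

We show here that the worst gap, in units of $|T|$, lies between $(\log n)^{1/2-o(1)}$ and $O(\log^2n)$. The upper bound is the counterpart for this problem of the theorem of Karmarkar and Karp (1982) on the column generation bound for bin packing. It comes from a rounding procedure which adds no mode to any period and misses only a few deadlines at each station. The construction behind the lower bound also yields hardness of additive approximation.

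## 2. THE DECOMPOSITION PROBLEM AND ITS RELAXATION. MAIN RESULTS

Let $T$ be a nonzero $n\times n$ matrix with nonnegative entries, $n\ge2$. Its nonzero entries $t_e$ are the edges of a *simple* bipartite graph $G$, whose left vertices are the rows and whose right vertices are the columns. A mode is a nonempty matching, and its cost $c_j$ is its largest entry. If $A$ is the edge–mode incidence matrix, the problem is

$$(SC)\qquad z_I^*=\min\Big\{\sum_j c_jx_j:\ Ax\ge\mathbf 1,\ x_j\in\{0,1\}\Big\}.$$

A cover can be reduced to a partition at no extra cost. Minoux's bound $z_c^*$ is the optimum when integrality is replaced by $x\ge0$. Since costs are positive, optimal solutions satisfy $x_j\le1$.

**An example**

Number the nonzero entries of the following matrix from 1 to 6, row by row:

$$T=\begin{pmatrix}2&1&0&0\\0&1&1&0\\0&0&1&2\\0&0&0&0\end{pmatrix}.$$

The only decomposition into two modes costs 4, and any other costs at least 4. Giving weight $1/2$ to each of $\{1,3,6\}$, $\{1,4,6\}$, $\{2,4\}$, $\{3,5\}$, $\{2,5\}$ shows that $z_c^*\le7/2$. So a gap does occur. Our results describe its growth.

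**THEOREM 1.** — *There is an absolute constant $C$ such that every $n\times n$ traffic matrix satisfies*
$$z_I^*\le z_c^*+C(\log n)^2\,|T|.$$
*For rational $T$, a randomized polynomial algorithm finds a decomposition within this bound with probability at least $1/2$.*

**THEOREM 2.** — *There is a constant $c>0$ such that, for all sufficiently large $n$, some $n\times n$ integer traffic matrix satisfies*
$$z_I^*\ge z_c^*+c\,\frac{\sqrt{\log n}}{\log\log n}\,|T|.$$

**THEOREM 3.** — *Suppose that a deterministic polynomial algorithm always finds a decomposition of cost at most $z_I^*+\beta(n)|T|$. If $\beta$ is constant, then $\mathrm P=\mathrm{NP}$. If $\beta(n)=(\log n)^{1/2-\varepsilon}$ for a fixed $0<\varepsilon<1/2$, then every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.*

We use the max-flow min-cut theorem, total unimodularity of bipartite incidence matrices, and König's edge-coloring theorem. We also use Birkhoff's theorem: nonnegative weights on the edges of a bipartite graph, summing to at most $b$ at every vertex, are a nonnegative combination of matchings with total coefficient at most $b$. Three further results are needed.

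**(A)** (Gram–Schmidt walk; Bansal, Dadush, Garg and Lovett 2018.) Given vectors $v_i$ of Euclidean norm at most 1, one can sample signs $\sigma_i$ in polynomial time so that, for all $\theta\ne0$ and $a>0$,
$$\Pr\Big(\Big|\Big\langle\theta,\sum_i\sigma_iv_i\Big\rangle\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{80\|\theta\|^2}\Big).$$
The algorithm needs only the inner products of the $v_i$.

**(B)** (Karger and Stein 1996.) If every cut of a nonnegatively weighted graph on $\nu$ vertices has capacity at least $c>0$, then for each integer $a\ge1$ at most $\nu^{2a}$ cuts have capacity at most $ac$.

**(C)** (Petrank 1994.) There are constants $f$ and $\varepsilon_0>0$ with the following property. Given a family of triples in which each element occurs between 1 and $f$ times, it is NP-hard to distinguish *positive* instances, which have an exact cover, from *negative* instances, in which every disjoint subfamily leaves at least a fraction $\varepsilon_0$ of the elements uncovered.

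## 3. ROUNDING THE CONTINUOUS SOLUTION. UPPER BOUND

We first assign to every edge a dyadic interval of time, anywhere within which it may be sent. We then halve the frame repeatedly. The edges assigned to an interval serve to correct, exactly, the imbalance between its two halves. Reserving edges for a later correction is in the spirit of the absorbing method (Rödl, Ruciński and Szemerédi 2006).

**Periods and deadlines**

Let $m=2^h$ be the least power of two with $m\ge n^2$. Put $\lambda=C_0h$ and $b=2\lambda$, where $C_0\ge64$ is a sufficiently large integer constant.

Minoux's polynomial pricing algorithm and the ellipsoid method (Grötschel, Lovász and Schrijver 1988) give a basic optimal solution $x$ in polynomial time. It has at most $n^2$ positive components, each at most 1. Run its modes for durations $x_j$, in order of nonincreasing cost. Let $c(\tau)$ be the cost of the mode running at time $\tau$, and 0 after the end. Then $c$ is nonincreasing and its integral is $z_c^*$.

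For $1\le p\le m$, *period* $p$ is $[(p-1)b,pb)$. Keep only the first unit of time during which edge $e$ is covered, and let $y_p(e)$ be the part of it lying in period $p$. The *deadline* $d(e)$ is the last $p$ with $y_p(e)>0$. Thus

$$t_e\le c((p-1)b)\ \text{ for }p\le d(e),\qquad b\sum_{p=1}^m c((p-1)b)\le z_c^*+b|T|. \tag{1}$$

Let $V$ be the vertex set of $G$. Add a vertex $g\notin V$, and join each $v\in V$ to $g$ by $mb-\deg v\ge mb/2$ parallel *dummy* edges of deadline $m$. In each period, share the idle time of $v$ equally among its dummy edges. From now on edges include dummy edges, so that

$$\sum_py_p(e)=1,\qquad \sum_{e\ni v}y_p(e)=b\quad(v\in V).$$

Let $\partial e\in\mathbb R^V$ have entry $+1$ at the left end of $e$, entry $-1$ at its right end, and 0 elsewhere. An end at $g$ is ignored. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$.

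**A fractional assignment to intervals**

An *interval of level* $j$, $0\le j\le h$, is a set of periods $\{i2^j+1,\dots,(i+1)2^j\}$. For such an interval $J$, let $J^+$ be the next interval of the same level, in cyclic order. Put

$$Y_J(e)=\frac1{b2^j}\sum_{p\in J^+}y_p(e).$$

Then $Y_J(e)\le1/(b2^j)$, and $\sum_{e\ni v}Y_J(e)=1$ for all $v\in V$. For intervals with $|I|\ge2$, define

$$u_I=\lambda Y_I+\lambda\sum_{J\supsetneq I}\frac{Y_J}{|J|}. \tag{2}$$

If $J$ has level $j\ge1$, the total coefficient of $Y_J$ in all the expressions (2) is
$$\lambda_j=\lambda\Big(1+\sum_{k=1}^{j-1}2^{-k}\Big)\le2\lambda.$$
Hence $\eta=\sum_{j=1}^h\lambda_j/(b2^j)<1$. Put $u_{\{p\}}=(1-\eta)y_p$. Since $J\mapsto J^+$ permutes each level, $\sum_Iu_I(e)=1$ for every edge $e$.

For $|I|\ge2$, let $L_I=\sum_eu_I(e)\,\partial e\,\partial e^{\top}$. The next lemma says that, with conductances $u_I$, every vertex has small effective resistance to $g$. This is where the simplicity of $G$ is essential.

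**LEMMA 1.** — *For $|I|\ge2$, $\varphi\in\mathbb R^V$ and $v\in V$, we have $\varphi(v)^2\le(4/\lambda)\,\varphi^{\top}L_I\varphi$.*

*Proof.* — Let $I=J_k\subset\dots\subset J_h$ be the intervals containing $I$, indexed by level. Put
$$Q_j=\sum_eY_{J_j}(e)\langle\varphi,\partial e\rangle^2.$$
Then $\varphi^\top L_I\varphi=\sum_ja_jQ_j$, where $a_k=\lambda$ and $a_j=\lambda2^{-j}$ for $j>k$.

Consider a random walk $X_k=v,X_{k+1},\dots,X_{h+1}$ which stays at $g$ once it gets there. At step $j<h$, it leaves $X_j\in V$ along an incident edge $e$ with probability $Y_{J_j}(e)$. At step $h$, it takes a uniformly chosen incident dummy edge, each with probability at most $2/(mb)=2Y_{J_h}(e)$. Thus $X_{h+1}=g$.

Let $\rho_j=\max_{v'\in V}\Pr(X_j=v')$. We have $\rho_k=1$. Two vertices of $V$ are joined by at most one edge, so for $j>k$
$$\rho_j\le\frac1{b2^{j-1}}=\frac1{\lambda2^j}.$$
The possible values of $X_j$ in $V$ all lie on one side. Hence step $j$ uses a given edge $e$ with probability at most $2\rho_jY_{J_j}(e)$. With $\varphi(g)=0$, we obtain

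$$|\varphi(v)|\le\sum_j\mathbb E|\varphi(X_j)-\varphi(X_{j+1})|\le\sum_j\sqrt{2\rho_jQ_j}.$$

The Cauchy–Schwarz inequality completes the proof, since $\sum_j2\rho_j/a_j\le2/\lambda+2h/\lambda^2\le4/\lambda$. $\square$

In particular $L_I$ is positive definite. For nonempty $S\subseteq V$ and every edge $e$, the lemma gives

$$\kappa(I,S):=\sum_{e\in\delta(S)}u_I(e)=\mathbf 1_S^\top L_I\mathbf 1_S\ge\frac\lambda4, \tag{3}$$

$$\|L_I^{-1/2}\partial e\|^2=\max_{\varphi\ne0}\frac{\langle\varphi,\partial e\rangle^2}{\varphi^\top L_I\varphi}\le\frac{16}\lambda. \tag{4}$$

**An integral assignment to intervals**

For $|I|\ge2$, let $I'$ and $I''$ be the halves of $I$. Put $\chi_I(J)=1$ if $J\subseteq I'$, $\chi_I(J)=-1$ if $J\subseteq I''$, and $\chi_I(J)=0$ otherwise. Given an interval $I(e)$ for each edge, write

$$A_I=\{e:I(e)=I\},\qquad D_I=\sum_e\chi_I(I(e))\,\partial e.$$

**LEMMA 2.** — *In polynomial time, and with probability at least $1/2$, one can choose the $I(e)$ so that:*

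(i) *$|\langle\mathbf 1_S,D_I\rangle|\le|A_I\cap\delta(S)|$ for all $|I|\ge2$ and $S\subseteq V$;*

(ii) *at each $v\in V$, at most $3\lambda h$ edges have $\max I(e)>d(e)$.*

*Proof.* — We round $u$ one binary digit at a time, following Lovász, Spencer and Vesztergombi (1986). The normalization by $L_I^{-1/2}$ is borrowed from graph sparsification (Spielman and Srivastava 2011).

Let $w$ be the current array, initially $u$. We follow three families of linear forms, for $|I|\ge2$, nonempty $S\subseteq V$ and $v\in V$:

$$\sum_{e\in\delta(S)}w_I(e),\qquad\sum_{e,J}\chi_I(J)\langle\mathbf 1_S,\partial e\rangle w_J(e),\qquad\sum_{e\ni v}\ \sum_{J:\,\max J>d(e)}w_J(e).$$

Give the first two the *scale* $\kappa=\kappa(I,S)$, and the third the scale $\kappa=2\lambda h$.

Initially the first form equals $\kappa$. The second is 0, because $\sum_{e\ni v}u_J(e)$ depends only on the level of $J$. To bound the third, note that $Y_J(e)>0$ implies $d(e)>\max J$ unless $J$ is the last interval of its level. Only the terms of (2) coming from these last intervals contribute, and singletons contribute nothing. The third form is therefore at most $\sum_j\lambda_j\le\kappa$.

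It now suffices to make $w$ a 0-1 array, keeping $\sum_Jw_J(e)=1$, while changing each form by at most half its scale.

Let $2^Q$ be the least power of two not smaller than the number of variables. Round each variable up or down to a multiple of $2^{-Q}$, preserving the sum for each edge. The coefficients of the forms are $0,\pm1$, so each form changes by at most $1\le\kappa/4$.

Then perform rounds $i=Q,\dots,1$. Before round $i$, all variables are multiples of $2^{-i}$. For each edge, an even number of them are odd multiples, and we pair these arbitrarily. For each pair $(w_J(e),w_{J'}(e))$ we choose a sign $\sigma$, add $\sigma2^{-i}$ to the first variable, and subtract it from the second. All variables become nonnegative multiples of $2^{-i+1}$.

To choose the signs, associate a vector with each pair. It has a 1 in a coordinate private to that pair and, for each $|I|\ge2$, the block

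$$\big(\chi_I(J)-\chi_I(J')\big)L_I^{-1/2}\partial e.$$

Each interval has at most $h$ proper ancestors, so $\sum_I(\chi_I(J)-\chi_I(J'))^2\le4h$. By (4), the squared norm of the vector is at most $1+64h/\lambda\le2$. Apply (A) to these vectors divided by $\sqrt2$. Their inner products are rational and computable in polynomial time.

Let $Z$ be the signed sum of the unscaled vectors. Each form changes by $2^{-i}\langle\theta,Z\rangle$ for a suitable $\theta$.

- For the second family, $\theta$ is $L_I^{1/2}\mathbf 1_S$ in block $I$ and zero elsewhere, so $\|\theta\|^2=\kappa$.
- For the other two, $\theta$ has entries $0,\pm1$ on the private coordinates and is zero elsewhere. Each nonzero entry accounts for a different variable of the form, of value at least $2^{-i}$. So $\|\theta\|^2\le2^{i+1}\kappa$ as long as the form is at most $2\kappa$.

Say that round $i$ *fails* if some form changes by more than $2^{-i/2}\kappa/10$. These allowances sum to less than $\kappa/4$. Until a failure occurs, every form is therefore within $\kappa/2$ of its initial value. By (A), a given form then causes a failure in the next round with probability at most $2e^{-\kappa/32000}$.

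By (3) and (B), for each $I$ and each integer $a\ge1$, at most $(2n+1)^{2a+2}$ sets $S$ satisfy $a\lambda/4\le\kappa(I,S)<(a+1)\lambda/4$. The probability of any failure is thus at most

$$Q\Big(4m\sum_{a\ge1}(2n+1)^{2a+2}e^{-a\lambda/128000}+4ne^{-\lambda/16000}\Big).$$

Since $m<2n^2$ and $Q=O(\log(n\lambda))$, this is at most $1/2$ when $C_0$ is large enough. $\square$

**LEMMA 3.** — *If* (i) *holds, one can assign in polynomial time each edge $e$ to a period in $I(e)$ so that every $v\in V$ has exactly $b$ edges in every period.*

*Proof.* — Going down from the whole frame, we construct edge sets $E_I$ with three properties. Every $v\in V$ has degree $b|I|$ in $E_I$. The set $E_I$ contains all edges with $I(e)\subseteq I$. Its other edges satisfy $I(e)\supsetneq I$. For the whole frame, take all edges.

Suppose $E_I$ is known and $|I|\ge2$. Condition (i) is the cut condition for routing the demand $-D_I$ through the edges of $A_I$ with unit capacities, the vertex $g$ absorbing the balance. Hence there are $\psi_e\in[-1,1]$ with $\sum_{e\in A_I}\psi_e\,\partial e=-D_I$. For the other edges of $E_I$, put $\psi_e=\chi_I(I(e))$. Then $\sum_{e\in E_I}\psi_e\,\partial e=0$.

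The weights $(1+\psi_e)/2$ therefore sum to the integer $b|I|/2$ at every $v\in V$. By total unimodularity they can be rounded to 0 or 1, preserving these sums and the weights that are already integral. Let $E_{I'}$ consist of the edges rounded to 1, and $E_{I''}$ of the others. Both have the three properties. The sets $E_{\{p\}}$ give the assignment. $\square$

*Proof of Theorem 1.* — Apply Lemmas 2 and 3, and discard the dummy edges. If a flow needed in Lemma 3 does not exist, the algorithm reports failure.

Remove the edges assigned after their deadlines. By (ii) and König's theorem, they fit into $3\lambda h$ modes. The remaining edges of each period fit into $b$ modes. By (1), the total cost is at most
$$z_c^*+(b+3\lambda h)|T|=z_c^*+O(\log^2n)|T|.\qquad\square$$

## 4. TIMETABLES WHICH ARE FAR FROM SOLVABLE

The lower bounds start from a version of the timetable problem studied by Even, Itai and Shamir (1976). The notation of Section 3 is no longer in force.

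A *timetable with $r$ periods* is a simple bipartite graph with the same number $q$ of vertices on each side, together with lists $L(v)\subseteq\{1,\dots,r\}$. We require that $|L(v)|=\deg v$, and that every period belongs to the same number $H\ge1$ of lists on each side. There are then $rH$ edges. We call $H/q$ the *density*.

A *partial solution* assigns periods to some of the edges, so that each vertex sees only periods of its list, each at most once. A *solution* assigns all edges. A *fractional solution* distributes each edge over the periods, so that $v$ has load 1 in each period of $L(v)$ and load 0 in the others. The timetable is *$\gamma$-deficient* if every partial solution leaves at least a fraction $\gamma$ of the edges unassigned.

**LEMMA 4.** — *There are constants $r$ and $0<\gamma\le1$ for which the following hold, all timetables having $r$ periods and density at least $1/r$.*

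(i) *Some $\gamma$-deficient timetable has a fractional solution.*

(ii) *An instance of* (C) *can be transformed in polynomial time into a timetable which has a solution if the instance is positive, and is $\gamma$-deficient if it is negative.*

*Proof.* — Consider a family of sets of size 2 or 3 on $\nu$ elements, each element occurring at least once and a bounded number of times. For the moment, use as periods the symbols $x$ and $(S,x)$, where $x\in S$.

Create a left vertex $S$ with list $\{x,(S,x):x\in S\}$ for each set. Create a right vertex $x$ with list $\{x\}\cup\{(S,x):S\ni x\}$ for each element. Join $S$ to its elements. If $S=\{x_1,\dots,x_k\}$, attach to $S$ leaves with lists $\{(S,x_i),x_{i+1}\}$, for $i$ modulo $k$. Attach to $x$ one leaf with list $\{(S,x):S\ni x\}$.

Each of the $2k$ edges at $S$ has two available symbols, and these pairs form a cycle on $L(S)$. If all these edges are assigned, there are just two possibilities. Either every edge $Sx$ receives $x$, and we call $S$ *selected*, or every edge $Sx$ receives $(S,x)$.

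Selected sets are disjoint. An element $x$ lies in a selected set provided that all edges at $x$, and at the sets containing it, are assigned. Hence $s$ unassigned edges leave at most $3s$ elements uncovered.

Conversely, let $(\zeta_S)$ be a fractional exact cover. Give the two possibilities at $S$ the weights $\zeta_S$ and $1-\zeta_S$. Give the pendant edge at $x$ weight $\zeta_S$ on $(S,x)$. All vertices other than leaves have load 1 on each symbol of their list. If the cover is integral, so is this assignment.

It remains to obtain a timetable. Color the symbols greedily with a constant number $r$ of periods, so that the symbols of $L(u)\cup L(v)$ receive distinct periods for every edge $uv$. This is possible because each symbol conflicts with boundedly many others, and it leaves the preceding arguments unchanged.

Next take $r$ copies of the graph and $r$ mirror copies, in which the sides are exchanged. For each leaf $v$, join its copies to its mirror images by a simple regular bipartite graph of degree $|L(v)|-1$. An integral assignment, repeated in all copies, extends to the new edges by König's theorem. A fractional one extends by sharing the unused capacities equally. Degrees now equal list sizes, and each period occurs equally often on the two sides. Add isolated edges, with the same singleton list at both ends, until all periods occur equally often.

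The resulting timetable has $O(\nu)$ edges. It has no isolated vertex, so $rH\ge q$. This proves (ii). For (i), use the family $\{1,2\},\{2,3\},\{1,3\}$, which has a fractional exact cover but no exact cover, and decrease $\gamma$ if necessary. $\square$

We must now increase the number of periods while keeping the density and the deficiency constant. For this we use a variant of the construction of Ruzsa–Szemerédi graphs due to Fischer *et al.* (2002). Put $\alpha=1/(4r)$.

**LEMMA 5.** — *Let $\Gamma$ be a timetable from Lemma 4 and let $m\ge3$. There is a timetable $W$ with $mr$ periods and density at least $\alpha$, having $\exp(O(\log m\log\log m))$ times as many vertices as $\Gamma$. If $\Gamma$ has a solution, has a fractional solution, or is $\gamma$-deficient, then the same holds for $W$. It can be built in time polynomial in its size.*

*Proof.* — Let $k$ be the least even integer with $2^k\ge m$. Choose greedily $m$ words of length $k$ over 16 letters, any two agreeing in at most $k/2$ positions. This is possible because each choice excludes at most $2^k16^{k/2}=8^k$ of the $16^k$ words. Encode them as vectors $a_1,\dots,a_m\in\{0,1\}^{16k}$, so that $\langle a_i,a_i\rangle=k$ and $\langle a_i,a_j\rangle\le k/2$ for $i\ne j$.

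Let $Z=(\mathbb Z_{2k})^{16k}$. Let $Z_i$ consist of those $z$ for which $\langle z,a_i\rangle$ has residue in $[0,k/2)$. Then $|Z_i|=|Z|/4$, and

$$z\in Z_i,\ j\ne i\quad\Longrightarrow\quad z+a_j\notin Z_i+a_i. \tag{5}$$

Indeed, $\langle z+a_j,a_i\rangle$ has residue in $[0,k)$, whereas the points of $Z_i+a_i$ give residues in $[k,3k/2)$.

The vertices of $W$ are the pairs $(z,v)$, with $z\in Z$ and $v$ a vertex of $\Gamma$. For each $j$ and each $z\in Z_j$, place a copy of $\Gamma$ on the left vertices $(z,\cdot)$ and the right vertices $(z+a_j,\cdot)$, using the $j$th group of $r$ periods. The list of a vertex is the union of its lists in these copies.

The $a_j$ are distinct, so $W$ is simple. Its density is one quarter of that of $\Gamma$. By (5), an edge can receive only periods from the group of its own copy. The assignment problem thus separates into independent copies of the problem for $\Gamma$. $\square$

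## 5. CONSTRUCTION OF TRAFFIC MATRICES. LOWER BOUNDS

We plant a timetable at $K$ different scales in a single matrix. At scale $j$, its vertices are represented by clusters whose size is proportional to $N^j$. Deficiency forces a number of edges proportional to $N^{-j}$ to move through a time proportional to $N^j$. Every scale therefore forces the same total displacement, and a short schedule cannot accommodate them all.

**LEMMA 6.** — *Let $B\ge1$, and let $W$ be a timetable with $q$ vertices per side, density $H/q\ge\alpha$, and $M\ge132B/(\alpha^2\gamma)$ periods. Put*
$$N=4Mq+1,\qquad K=\lfloor1920MB/(\alpha\gamma)\rfloor+1.$$
*In time polynomial in $N^K$, one can construct an integer traffic matrix $T$ of order at most $3M^2N^{K+1}$ and a number $z_0$ such that:*

(i) *if $W$ has a fractional solution, then $z_c^*\le z_0$;*

(ii) *if $W$ has a solution, then $z_I^*\le z_0$;*

(iii) *if $W$ is $\gamma$-deficient, then $z_I^*>z_0+B|T|/3$.*

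*Proof.* — *Step 1: the graph $F$ of one epoch.* For each *address* $a=(a_0,\dots,a_K)\in\mathbb Z_N^{K+1}$, create a *cell* with $M^2+1$ vertices on each side, indexed modulo $M^2+1$. For $1\le t\le M^2$, join left vertex $i$ to right vertex $i+t$ by a *cell edge* of type $t$, and give it period $\lceil t/M\rceil$. Every vertex has $M$ edges in each of the periods $1,\dots,M$.

Take $M$ copies of $W$, numbered $o=1,\dots,M$. Label their left vertices $1,\dots,Mq$ and their right vertices $2Mq+1,\dots,3Mq$. For each *level* $j=1,\dots,K$ and each $\xi\in\mathbb Z_N^{K-j}$, install these copies as follows.

- Identify the left vertex labelled $x$ with left vertex 0 of the cell $(x,0,\dots,0,x,\xi)$. Identify the right vertex labelled $x'$ with right vertex 0 of the cell $(0,0,\dots,0,x',\xi)$. In both addresses the entry preceding $\xi$ is coordinate $j$. Call these vertices *ports*, and the edges of the copies *links*.
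- Create $H$ new vertices on each side, called *hubs* and ranked from 1 to $H$. Their address has only the coordinates $j+1,\dots,K$, and equals $\xi$.
- For each port of copy $o$ and each $p$ in its list, take its cell edge of type $(p-1)M+o$. Detach this edge from the port and attach it to a hub on the same side. Use the hub of rank $\rho$ if the port is the $\rho$th vertex on its side of $W$ whose list contains $p$. The edge becomes a *hub edge* and keeps period $p$.

A cell contains at most one port, since the first nonzero coordinate among $a_1,\dots,a_K$ determines the level and the label. Every hub has $M$ edges in each period. A port loses one edge in each period of its list and gains the same number of links. Thus $F$ is $M^2$-regular.

*Step 2: the whole graph.* For $w\in\mathbb Z_N^{K+1}$, obtain $F_w$ from $F$ by adding $w$ to every left address and $2w$ to every right address. For hubs, only the existing coordinates are translated. Let $G$ be the union of these $U=N^{K+1}$ graphs on the common vertex set. We check that $G$ is simple, by recovering from the ends of an edge both $w$ and the original edge of $F$.

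- A cell edge joins vertices with different indices. Their addresses $a+w$ and $a+2w$ determine $a$ and $w$.
- A link joins vertices of index 0. Its right address minus twice its left address is $(-2x,0,\dots,0,x'-2x,-\xi)$. Here $x'-2x\not\equiv0\pmod N$ by the choice of labels. As $N$ is odd, this determines $j,x,x',\xi$, and then $w$.
- For a hub edge, the hub gives the level $j$ and the rank. The index of the other end gives $p$ and $o$, hence the label of the port. This gives the first $j+1$ coordinates of its cell in $F$, and so $w_0,\dots,w_j$. The remaining coordinates of the two ends are $\xi+w$ and $\xi+2w$, which determine the rest.

*Step 3: the entries.* Order the graphs $F_w$ by increasing $\sum_iw_iN^i$, where $0\le w_i<N$. Give each its own *epoch* of $M$ consecutive periods. There are $P=MU$ periods in all. The number of vertices on each side is

$$n=U(M^2+1)+H\sum_{j=1}^KN^{K-j}\le3MP.$$

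The deadline $d(e)\in\{1,\dots,P\}$ of a cell edge or hub edge is its period in this numbering. The deadline of a link is the last period of its epoch. Put

$$\mu_p=1+M\,\mathbf 1[M\text{ divides }p]+P\,\mathbf 1[p=P],$$

$$t_e=\sum_{p=d(e)}^P\mu_p,\qquad z_0=\sum_{p=1}^P\mu_pMp.$$

Then $|T|=3P$.

Distribute the links of each epoch according to a fractional solution of $W$. Every vertex then has load $M$ in every period, and no edge is used after its deadline. By Birkhoff's theorem, period $p$ costs at most $M\sum_{p'\ge p}\mu_{p'}$. Summing over $p$ gives (i). Using a solution of $W$ and König's theorem gives (ii).

*Step 4: properties of a short schedule.* To prove (iii), suppose that $W$ is $\gamma$-deficient and that some decomposition costs at most $z_0+BP$. Number its modes by nonincreasing cost. The modes containing an edge of deadline at most $p$ form an initial segment, say of length $Mp+\ell_p$. A hub has $Mp$ such edges, so $\ell_p\ge0$. The cost is $z_0+\sum_p\mu_p\ell_p$, whence

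$$\sum_p\ell_p\le BP,\qquad\sum_{M\mid p}\ell_p\le BU,\qquad\ell_P\le B. \tag{6}$$

If $e$ lies in mode number $i$, its *actual period* is $\pi(e)=\lceil i/M\rceil$, which may exceed $P$. Say that $e$ *crosses* $p\in\{1,\dots,P\}$ if exactly one of $d(e)$ and $\pi(e)$ is at most $p$.

Suppose that $v$ is a hub, or that $M$ divides $p$. Then $v$ has exactly $Mp$ edges of deadline at most $p$, and at most $\ell_p$ of them have $\pi(e)>p$. It has at most $Mp$ edges with $\pi(e)\le p$, so at most $\ell_p$ of these have $d(e)>p$. In both cases, therefore,

$$\text{at most }2\ell_p\text{ edges at }v\text{ cross }p. \tag{7}$$

The same count for $p=P$ shows that each vertex is idle in at most $B$ of the first $MP$ modes.

Let $s(e)$ be the number of multiples of $M$ crossed by $e$. Summing (7) over the left vertices gives

$$\sum_es(e)\le2nBU\le6MPB\,N^{K+1}. \tag{8}$$

*Step 5: each level forces long displacements.* Fix $j$. The graph $G$ has
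$$\omega_j=PMHN^{K-j}$$
links of level $j$, and twice as many hub edges of that level. Let $X_j=\{e:s(e)\ge N^j/4\}$. We claim that

$$|X_j|\ge\gamma\omega_j/8. \tag{9}$$

Call an edge *exceptional* if it belongs to $X_j$ or to one of the following classes.

(a) *Hub edges of level $j$ with $\pi(e)\ne d(e)$.* Each crosses some $p$. There are $2HN^{K-j}$ hubs of level $j$, so by (6) and (7) this class has at most $4BPHN^{K-j}=4B\omega_j/M$ edges.

(b) *Links of level $j$ whose actual period is outside their epoch.* Each crosses one of the two boundaries of that epoch. An epoch has $MqN^{K-j}$ left ports of level $j$, so this class has at most $4BUMqN^{K-j}\le4B\omega_j/(\alpha M)$ edges.

(c) *Links and hub edges of levels above $j$.* Their number is at most $3\omega_j/(N-1)\le\omega_j/M$.

Together these classes have at most $9B\omega_j/(\alpha^2M)$ edges.

Let $R$ be the number of idle (vertex, mode) pairs in the first $MP$ modes. Since $W$ is simple, $MH\le q^2$. With $H\ge\alpha q$, this gives $H\ge\alpha^2M$. Hence
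$$R\le2nB\le6MPB\le\frac{6B\omega_j}{\alpha^2M}.$$

A *window* is the set of $N^j$ consecutive epochs with given $w_j,\dots,w_K$. The epoch in position $i\in\{1,\dots,N^j\}$ of its window is *central* if $\min(i,N^j+1-i)\ge N^j/4$. At least half of the epochs are central. If the actual period of an edge lies in a central epoch and its deadline lies in another window, then the edge belongs to $X_j$.

Fix a central epoch $w$, and a port $v$ of level $j$ in $F_w$, with label $x$ and parameter $\xi$. Its *cluster* $C$ consists of those cell vertices and hubs of levels below $j$ whose coordinates $j,\dots,K$ are

$$(x,\xi)+(w_j,\dots,w_K)\ \text{ on the left},\qquad(x,\xi)+2(w_j,\dots,w_K)\ \text{ on the right}.$$

The cluster has equally many vertices on the two sides. Different ports of level $j$ in this epoch have disjoint clusters. Among the edges of this window, no cell edge, and no link or hub edge of level below $j$, has exactly one end in $C$. The reason is that in $F$ the ends of such an edge agree in coordinates $j,\dots,K$.

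Consider the edges actually sent in the $p$th period of epoch $w$ which have exactly one end in $C$. If such an edge is not exceptional, it is either a link of level $j$ of $F_w$ at $v$, or the hub edge detached from $v$ in that period. The latter exists only if $p\in L(v)$, and its end in $C$ lies on the side opposite to $v$.

The two sides of $C$ have the same size. So the number of these edges meeting $C$ on the side of $v$ exceeds the number meeting it on the other side by at most the number of idle pairs in $C$ during the period. Let $g(v,p)$ count the links of level $j$ of $F_w$ at $v$ sent in this period. We obtain

$$g(v,p)\le\mathbf 1[p\in L(v)]+\#\{\text{exceptional edges meeting }C\}+\#\{\text{idle pairs in }C\},$$

where both counts are restricted to this period.

Sum the positive parts of $g(v,p)-\mathbf 1[p\in L(v)]$ over all central epochs, all their ports of level $j$, and all $p$. Each exceptional edge is counted at most twice, and each idle pair at most once.

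In the central epochs, discard the links of class (b), and then discard the excess links at each port in each period. What remains is a partial solution of every copy of $W$ of level $j$ in these epochs. These copies have at least $\omega_j/2$ links, so deficiency gives

$$\frac{\gamma\omega_j}2\le3\cdot\frac{9B\omega_j}{\alpha^2M}+2|X_j|+R\le\frac{33B\omega_j}{\alpha^2M}+2|X_j|\le\frac{\gamma\omega_j}4+2|X_j|.$$

This proves (9).

*Step 6: adding the levels.* Since $N\ge2$, every edge satisfies $\sum_{j:\,e\in X_j}N^j/8\le s(e)$. By (9),

$$\sum_es(e)\ge\sum_{j=1}^K\frac{\gamma\omega_jN^j}{64}=\frac{K\gamma PMHN^K}{64}.$$

Comparing with (8), and using $N\le5Mq\le5MH/\alpha$, we get
$$K\le\frac{384BN}{\gamma H}\le\frac{1920MB}{\alpha\gamma}.$$
This contradicts the choice of $K$ and proves (iii). $\square$

We apply Lemma 6 to the timetable $W$ of Lemma 5, taking for $M$ the least admissible multiple of $r$. Then $M=O(B)$ and $K=O(B^2)$. If $\Gamma$ has $\sigma$ vertices and $B\ge3$, the resulting matrix has order $n$ with

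$$\log n=O\big(B^2(\log\sigma+\log B\log\log B)\big). \tag{10}$$

*Proof of Theorem 2.* — Take the fixed timetable of Lemma 4 (i). Lemma 6 gives $z_I^*-z_c^*>B|T|/3$. Given a large $n$, choose $B=\lfloor c'\sqrt{\log n}/\log\log n\rfloor$, with $c'>0$ a small constant. By (10), the matrix has order at most $n$. Complete it with zero rows and columns. $\square$

*Proof of Theorem 3.* — Take the timetable of Lemma 4 (ii). If $\beta(n)\le B/3$, the algorithm returns a cost at most $z_0+B|T|/3$ on positive instances and a greater cost on negative instances. It therefore decides (C).

If $\beta$ is constant, take $B$ constant. By (10) the reduction is polynomial.

If $\beta(n)=(\log n)^{1/2-\varepsilon}$, take $B=\lceil(\log\sigma)^{1/\varepsilon}\rceil$. Then $\log n=O(B^{2+\varepsilon})$, so the reduction is quasi-polynomial. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $\beta(n)\le B/3$ for all large $\sigma$. $\square$

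## 6. CONCLUSIONS

(a) Let $z_L\le z_c^*$ be the largest row or column sum of $T$. Theorem 1 gives
$$z_I^*/z_c^*\le1+C(\log n)^2|T|/z_L.$$
The column generation bound is thus asymptotically exact whenever the largest block is $o(z_L/\log^2n)$, with no probabilistic assumption on the traffic. Our constants are large, and no claim is made about matrices of the sizes tested by Minoux.

(b) By Theorem 2, no fixed number of additional largest blocks closes the gap. By Theorem 3, no other polynomial method achieves such a guarantee either, unless $\mathrm P=\mathrm{NP}$.

(c) The exact power of $\log n$ remains open between $1/2$ and $2$. Our proof of the upper bound uses the fact that each pair of stations has a single block, and it does not cover multigraphs.

## REFERENCES

- N. BANSAL, D. DADUSH, S. GARG and S. LOVETT, *The Gram–Schmidt Walk: A Cure for the Banaszczyk Blues*, Proc. STOC, 2018; arXiv:1708.01079, Theorem 1.3.
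- M. CHERNIAVSKII, A. FEDOROVICH, M. KOSHELEV, A. KUPAVSKII, S. MOISEEV, F. OZHEGOV and A. SHEKHOVTSOV, *Improved Approximations for Coflow Scheduling via Iterated Rounding and Stable Matchings*, arXiv:2610.16068, 2026.
- S. EVEN, A. ITAI and A. SHAMIR, *On the Complexity of Timetable and Multicommodity Flow Problems*, SIAM J. Comput., Vol. 5, 1976.
- E. FISCHER, E. LEHMAN, I. NEWMAN, S. RASKHODNIKOVA, R. RUBINFELD and A. SAMORODNITSKY, *Monotonicity Testing over General Poset Domains*, Proc. STOC, 2002.
- M. GRÖTSCHEL, L. LOVÁSZ and A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
- D. R. KARGER and C. STEIN, *A New Approach to the Minimum Cut Problem*, J. ACM, Vol. 43, 1996.
- N. KARMARKAR and R. M. KARP, *An Efficient Approximation Scheme for the One-Dimensional Bin-Packing Problem*, Proc. FOCS, 1982.
- A. KESSELMAN and K. KOGAN, *Nonpreemptive Scheduling of Optical Switches*, IEEE Trans. Commun., Vol. 55, 2007.
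- L. LOVÁSZ, J. SPENCER and K. VESZTERGOMBI, *Discrepancy of Set-Systems and Matrices*, European J. Combin., Vol. 7, 1986.
- G. LUCARELLI and I. MILIS, *Improved Approximation Algorithms for the Max Edge-Coloring Problem*, Inform. Process. Lett., Vol. 111, 2011.
- M. MINOUX, *Optimal Traffic Assignment in a SS/TDMA Frame: A New Approach by Set Covering and Column Generation*, RAIRO Recherche opérationnelle, Vol. 20, No. 4, 1986, pp. 273-285.
- E. PETRANK, *The Hardness of Approximation: Gap Location*, Computational Complexity, Vol. 4, 1994.
- C. C. RIBEIRO, M. MINOUX and M. C. PENNA, *An Optimal Column-Generation-with-Ranking Algorithm for Very Large Scale Set Partitioning Problems in Traffic Assignment*, European J. Oper. Res., Vol. 41, 1989.
- V. RÖDL, A. RUCIŃSKI and E. SZEMERÉDI, *A Dirac-Type Theorem for 3-Uniform Hypergraphs*, Combin. Probab. Comput., Vol. 15, 2006.
- L. ROHWEDDER and L. SCHNAARS, *3.415-Approximation for Coflow Scheduling via Iterated Rounding*, arXiv:2502.21197, 2025.
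- D. A. SPIELMAN and N. SRIVASTAVA, *Graph Sparsification by Effective Resistances*, SIAM J. Comput., Vol. 40, 2011.
- D. DE WERRA, M. DEMANGE, B. ESCOFFIER, J. MONNOT and V. Th. PASCHOS, *Weighted Coloring on Planar, Bipartite and Split Graphs: Complexity and Approximation*, Discrete Appl. Math., Vol. 157, 2009.
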